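# A Feasible Level-Set Method with a Separate Evaluation Budget for Each Smooth Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an individual constraint of a convex program must be evaluated in order to follow a feasible solution path. We assume that the objective and each of the $m$ constraints is smooth and strongly convex in its own known Euclidean seminorm, with known condition number $\kappa_i$. We also assume that a strictly feasible point is given, and that either the domain is bounded or the seminorms sum to a norm. Let $\bar\kappa=\max_i\kappa_i$. We give a deterministic level-set method that maintains strictly feasible solutions and reaches relative accuracy $\epsilon$ after
$$O\big(\sqrt{\kappa_i}\,\log^4(2m\bar\kappa)\log(2\bar\kappa/\epsilon)\big)$$
evaluations of the $i$th function and its gradient, for all $i$ simultaneously. Up to logarithms, this is the worst-case cost of minimizing that function alone. A second variant uses $O(m\sqrt{\bar\kappa}\log(2/\epsilon))$ evaluations in total. This is optimal among deterministic methods in high dimension when $\kappa_i=\bar\kappa\ge2$ for all $i$ and $\epsilon\le1/16$. Neither bound involves a Slater margin, Lagrange multipliers, or the condition measure of the level-set function. Only evaluations are counted, and the method solves explicit convex subproblems exactly between them.

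**Key words.** constrained convex optimization, level-set technique, oracle complexity, gradient sliding, analytic center

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction

Consider the convex optimization problem

$$f^*:=\min_{x\in\mathcal X} f(x)\tag{1}$$
$$\text{s.t. } g_i(x)\le0,\quad i=1,\dots,m,\tag{2}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex and $m\ge1$. We write $g_0:=f$. Given a strictly feasible and suboptimal point $e$, a point $x$ is *$\epsilon$-relative optimal* if $f(x)-f^*\le\epsilon(f(e)-f^*)$.

Level-set methods [1, 10, 14] search for the root of $L^*(t)=\min_{x\in\mathcal X}\max\{f(x)-t,g_1(x),\dots,g_m(x)\}$. Lin, Nadarajah, and Soheili [11] approach this root from above and thereby maintain feasible solutions. Their complexity bounds depend on the condition measure $\beta=|L^*(t_0)|/(t_0-f^*)$, where $t_0=f(e)$, and they suggest that such a dependence is the cost of feasibility. For smooth strongly convex functions, the leading term of their bound has order $\beta^{-3/2}(|L^*(t_0)|\epsilon)^{-1/2}$.

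Every iteration counted in [11] evaluates all $m+1$ functions, so every function bears this cost. Yet the functions may come from different simulators or data sets, involve different variables, and differ widely in conditioning. This raises the question of which functions really have to pay. Along a feasible solution path, must a well-conditioned constraint be evaluated more often because $\beta$ is small, because other constraints are badly conditioned, or because there are many of them?

We show that, up to logarithms, the answer is no when each $g_i$ is smooth and strongly convex in its own known seminorm (Assumption 2). This class contains the smooth strongly convex class of [11]. It also contains functions $\varphi_i(A_ix-b_i)+\langle c_i,x\rangle$ with $A_i$ known and $\varphi_i$ smooth and strongly convex. For such a function, $\kappa_i$ is the condition number of $\varphi_i$, whatever the rank or conditioning of $A_i$. Our method evaluates each $g_i$ only $\sqrt{\kappa_i}$ times, up to factors polylogarithmic in $m$, $\bar\kappa$, and $1/\epsilon$. A smooth constraint that is merely convex can also be included, given a bound on the distance to a solution. Up to logarithms, its Slater margin then affects only its own count.

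Recent accelerated methods for (1)–(2) [4, 12, 17, 18] have much better oracle complexity than [11]. They evaluate all functions together and return approximately feasible points. The closest of them in purpose is that of Zoll and Grimmer [18], which allows heterogeneous components and aggregates their constants, using the optimal multipliers, into one iteration count. The moving balls method [2] and the basic method of Doikov and Nesterov [5] keep their iterates feasible. For strongly convex functions in a common norm, the rate in [5, Theorem 3] depends only on the worst individual condition number, and gives $O(\bar\kappa\log(1/\epsilon))$ evaluations of every function.

Gradient sliding [9] gives separate counts for the two terms of a sum. Dong et al. [6] combine cutting planes with an interior-point method to minimize a sum of nonsmooth functions, with a total count nearly linear in the sum of their dimensions. We know of no earlier method that gives each of arbitrarily many constraints its own accelerated, dimension-free bound.

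Our analysis uses several established ideas. Centering the slacks, with the objective counted $m$ times, follows Renegar [15]. Centering over an outer approximation is the principle of analytic center cutting-plane methods [7]. Nested localization sets combined with averaging come from Lan's accelerated prox-level method [8]. We also use reweighting in the manner of Clarkson [3] and the dyadic chaining of the Rademacher–Menshov inequality. The new ingredient is that all functions share one averaged trajectory while each follows its own adaptive schedule of evaluations. Reweighting makes this trajectory stable in every seminorm at once.

Our results concern the number of evaluations. The subproblems contain the accumulated cuts and are more expensive than the gradient steps of [11]. As in [11], the maintained solutions are feasible, but evaluation points need only lie in $\mathcal X$. We have not optimized the constants.

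Section 2 presents the level-set method and bounds its outer iterations. Section 3 constructs two oracles for its subproblem. Section 4 establishes the overall complexity and a lower bound.

## 2. Feasible level-set method

We work under two assumptions.

**Assumption 1.** A point $e\in\mathcal X$ is given with $g_i(e)<0$ for $i=1,\dots,m$ and $f(e)>f^*$.

**Assumption 2.** For $i=0,\dots,m$, the function $g_i$ is differentiable, and a matrix $H_i\succeq0$ and a number $\kappa_i\ge1$ are known such that, with $\|v\|_i^2:=v^\top H_iv$,
$$\tfrac12\|x-y\|_i^2\le g_i(x)-g_i(y)-\langle\nabla g_i(y),x-y\rangle\le\tfrac{\kappa_i}2\|x-y\|_i^2\qquad\forall x,y\in\mathcal X.\tag{3}$$
Moreover, $\mathcal X$ is bounded or $\sum_iH_i\succ0$.

The set of feasible points with $f(x)\le f(e)$ is then compact, so an optimal solution $x^*$ exists. An *evaluation* of $g_i$ returns $g_i(y)$ and $\nabla g_i(y)$ at a chosen $y\in\mathcal X$. Computations involving only known data are free.

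A *system* is a vector $G=(G_0,\dots,G_m)$ of functions satisfying Assumption 2, with its own matrices and constants. Applying the left inequality in (3) at a midpoint gives
$$G_i\big(\tfrac{x+y}2\big)\le\tfrac12G_i(x)+\tfrac12G_i(y)-\tfrac18\|x-y\|_i^2.\tag{4}$$
Put $\nu_0=m$, $\nu_1=\dots=\nu_m=1$, and $W=\sum_i\nu_i=2m$.

**Definition 1.** A *slack pair* for $G$ is a pair $(x,s)\in\mathcal X\times\mathbb R_+^{m+1}$ with $G(x)+s\le0$. It is *$C$-central* if $s>0$ and
$$\sum_{i=0}^m\nu_i\,\frac{s_i'}{s_i}\le CW\quad\text{for every slack pair }(x',s').$$
An *oracle* $\mathcal A$ takes a system and a $32$-central pair and returns a $16$-central pair for the same system.

For a level $t$ and a parameter $\rho\ge1$, define
$$G_i^{t,\rho}(x):=g_i(x)-t\,\mathbf 1_{\{i=0\}}+\tfrac{\rho-1}2\|x-e\|_i^2.$$
This is a system with matrices $\rho H_i$ and constants $1+(\kappa_i-1)/\rho\le\kappa_i$. Evaluating $G_i^{t,\rho}$ takes one evaluation of $g_i$. Let $t_0=f(e)$ and $J=\lceil\log_2\bar\kappa\rceil$. The method starts from the explicit quadratics
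$$\widehat G_i(x):=G_i^{t_0,1}(e)+\langle\nabla g_i(e),x-e\rangle+2^J\|x-e\|_i^2.$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) The product $\prod_is_i^{\nu_i}$ attains its maximum over the slack pairs of $\widehat G$. Every maximizer is $2$-central for $G^{t_0,2^J}$.*

*(b) A $16$-central pair for $G^{t_0,2\rho}$ is $32$-central for $G^{t_0,\rho}$.*

*(c) If $(x,s)$ is $16$-central for $G^{t,1}$, then $s_0\ge(t-f^*)/32$, and $(x,s/2)$ is $32$-central for $G^{t-s_0/2,1}$.*

*Proof.* Suppose that two vectors of functions satisfy
$$G(x)\le G'(x)\quad\text{and}\quad G'\big(\tfrac{e+x}2\big)\le\tfrac12G(x)\qquad\forall x\in\mathcal X.\tag{5}$$
Every slack pair of $G'$ is then a slack pair of $G$. Conversely, a slack pair $(x',s')$ of $G$ yields the slack pair $((e+x')/2,s'/2)$ of $G'$. Hence a $C$-central pair for $G'$ is $2C$-central for $G$.

Since $G^{t_0,1}(e)\le0$, inequality (4) gives (5) for $(G,G')=(G^{t_0,\rho},G^{t_0,2\rho})$. This proves (b). Likewise, (3) and $\kappa_i\le2^J$ give (5) for $(G,G')=(G^{t_0,2^J},\widehat G)$.

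All components of $G^{t_0,1}$ are negative at $(e+x^*)/2$. Repeated use of (5) therefore gives a slack pair of $\widehat G$ with $s>0$. The slack pairs of $\widehat G$ form a compact convex set, so a maximizer exists and has $s>0$. The optimality condition for $\sum_i\nu_i\log s_i$ says that it is $1$-central for $\widehat G$. This proves (a).

In (c), we have $t>f(x)\ge f^*$, so $(x^*,(t-f^*,0,\dots,0))$ is a slack pair. Centrality gives $m(t-f^*)/s_0\le32m$. Finally, $(x,s/2)$ is a slack pair at level $t-s_0/2$, and every slack pair at that level is one at level $t$. ∎

---

**Algorithm 1** Centered Feasible Level-Set Method

1. **Input:** the point $e$ and an accuracy $0<\epsilon\le1$. Set $K=\lceil64\log(1/\epsilon)\rceil$.
2. Evaluate each $g_i$ at $e$ and compute a pair $(x,s)$ as in Lemma 1(a).
3. **for** $\rho=2^J,2^{J-1},\dots,1$ **do** $(x,s)\leftarrow\mathcal A(G^{t_0,\rho},x,s)$.
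4. Set $(x_0,s^0)=(x,s)$.
5. **for** $k=0,\dots,K-1$ **do** set $t_{k+1}=t_k-s_0^k/2$ and $(x_{k+1},s^{k+1})=\mathcal A(G^{t_{k+1},1},x_k,s^k/2)$.
6. **Return** $x_K$.

---

Step 5 has the form of the level update in [11], applied after rescaling. If each constraint $g_i$ is multiplied by $s_0^k/s_i^k$, then Lemma 1(c) shows that the condition measure at level $t_k$ is at least $1/32$. The task of the oracle is to maintain such a scaling.

**Theorem 1.** *Under Assumptions 1 and 2, every solution maintained by Algorithm 1 is strictly feasible, and*
$$f(x_k)-f^*\le t_k-f^*\le(1-1/64)^k(f(e)-f^*).$$
*The algorithm returns an $\epsilon$-relative optimal solution after $J+1+K$ calls to $\mathcal A$.*

*Proof.* By Lemma 1 and induction, every call receives a $32$-central pair. Every maintained pair satisfies $g_i(x)\le G_i^{t,\rho}(x)\le-s_i<0$ for $i\ge1$. Also $f(x_k)<t_k$, and Lemma 1(c) gives $t_{k+1}-f^*\le(1-1/64)(t_k-f^*)$. ∎

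## 3. First-order oracles

Fix a system $G$ and a $32$-central pair $(\bar x,s)$. In this section, $H_i$, $\kappa_i$, and $\bar\kappa$ refer to $G$. Dividing $G_i$ and $H_i$ by $s_i$ preserves the constants and the notion of centrality. We therefore assume $s_i=1$ for all $i$, and undo the scaling on output. Thus $G_i(\bar x)\le-1$, and $\sum_i\nu_is_i'\le32W$ for every slack pair $(x',s')$.

By (4), each slack pair $(x',s')$ gives another slack pair, which we call its *midpoint pair*:
$$\hat x=\tfrac12(\bar x+x'),\qquad\hat s_i=\tfrac12(1+s_i')+\tfrac12\|\hat x-\bar x\|_i^2.\tag{6}$$
From $\sum_i\nu_i\hat s_i\le32W$ we obtain
$$\sum_i\nu_i\|x'-\bar x\|_i^2\le256W.\tag{7}$$

Both oracles run a clock $\tau$ from $0$ to $1$. They hold a closed convex set $\mathcal C\subseteq\mathcal X\times\mathbb R^{m+1}$ and a *trial pair* $(z,\sigma)\in\mathcal C$, which change only when a function is evaluated. The averaged trajectory is
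$$x(\tau):=\frac1{1+\tau}\Big(\bar x+\int_0^\tau z(r)\,dr\Big).$$
To *query $i$ at time $\tau$ with horizon $h>0$ and forecast $v\in\mathcal X$* means to evaluate $G_i$ at
$$y=\frac{(1+\tau)x(\tau)+hv}{1+\tau+h}\in\mathcal X$$
and intersect $\mathcal C$ with the cut
$$\{(z,\sigma):G_i(y)+\langle\nabla G_i(y),z-y\rangle+\sigma_i\le0\}.$$
By convexity, no cut removes a slack pair. The *span* of the query is $[\tau,\tau']$, where $\tau'$ is the time of the next query of $i$, or $1$ if there is none. The trial pair is piecewise constant, so the clock can be advanced from one event to the next.

The next lemma allows each function its own schedule. In particular, ending a span before its horizon causes no additional error.

**Lemma 2.** *Suppose that $i$ is queried finitely often, first at time $0$, and that each of its queries has $\tau'-\tau\le h$. Then*
$$2G_i(x(1))\le-1-\int_0^1\sigma_i(r)\,dr+E_i,\qquad E_i:=\frac{\kappa_i}2\sum_{\text{queries of }i}h\int_\tau^{\tau'}\|z(r)-v\|_i^2\,dr.$$

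*Proof.* Take a query with $\tau'>\tau$. Let $\bar z$ and $\bar\sigma_i$ be the averages of $z$ and $\sigma_i$ over its span. These averages satisfy its cut. Put
$$\theta=\frac{\tau'-\tau}{1+\tau'},\qquad\eta=\frac h{1+\tau+h},\qquad\tilde x=(1-\eta)x(\tau)+\eta\bar z\in\mathcal X.$$
Then $\theta\le\eta\le h$ and $\tilde x-y=\eta(\bar z-v)$. The linearization of $G_i$ at $y$ is at most $G_i(x(\tau))$ at $x(\tau)$ and at most $-\bar\sigma_i$ at $\bar z$. Hence (3) gives
$$G_i(\tilde x)\le(1-\eta)G_i(x(\tau))-\eta\bar\sigma_i+\tfrac{\kappa_i}2\eta^2\|\bar z-v\|_i^2.$$
Since $x(\tau')=(1-\theta/\eta)x(\tau)+(\theta/\eta)\tilde x$, convexity yields
$$G_i(x(\tau'))\le(1-\theta)G_i(x(\tau))-\theta\bar\sigma_i+\tfrac{\kappa_i}2\theta\eta\|\bar z-v\|_i^2.$$
Multiply by $1+\tau'$, use $\eta\le h$, and apply Jensen's inequality to the last term. As $(1+\tau')(1-\theta)=1+\tau$, the resulting inequalities telescope. The claim follows from $G_i(\bar x)\le-1$. ∎

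### 3.1. Bounding the total number of evaluations

The first oracle starts from
$$\mathcal C=\Big\{(z,\sigma):z\in\mathcal X,\ \sigma\ge0,\ \sum_i\nu_i\sigma_i\le32W\Big\}.$$
Its trial pair is always a minimizer over $\mathcal C$ of
$$\Omega(z,\sigma):=\sum_i\nu_i\Big[\tfrac1{64}\|z-\bar x\|_i^2-\log(1+\sigma_i)\Big].$$
The set $\mathcal C$ contains all slack pairs, and a minimizer exists by Assumption 2. In this subsection, $z(\tau)$ is the trial point held before any query made at time $\tau$. Let $h_p=2^{-p}/\lceil2\sqrt{\bar\kappa}\rceil$, and let $[\tau]_p$ be the largest multiple of $h_p$ not exceeding $\tau$.

---

**Oracle 1** Grid Refinement

1. At time $0$, give every index rank $0$. Run the clock, applying the following rules while $\tau<1$.
2. An index $i$ of rank $p$ moves to rank $p+1$ when the integral of $\|z(r)-z([r]_p)\|_i^2$ over its time at rank $p$ reaches $3^ph_p$.
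3. An index of rank $p$ is queried on entering that rank and at each later multiple of $h_p$, with horizon $h_p$ and forecast $z([\tau]_p)$.
4. **Return** $x^+=x(1)$ and $s_i^+=\frac14\big(1+\int_0^1\sigma_i(r)\,dr\big)$.

---

**Theorem 2.** *Given a system and a $32$-central pair, Oracle 1 returns a $16$-central pair after at most $3074\,m\lceil2\sqrt{\bar\kappa}\rceil$ evaluations in total.*

*Proof.* Let $V(\tau)$ be the value of $\Omega$ at the trial pair. It is nondecreasing because $\mathcal C$ shrinks. Since $(\bar x,0)\in\mathcal C$, we have $V\le0$. Jensen's inequality gives $V\ge-W\log33\ge-4W$. For $a\le r$, the optimality condition at time $a$ implies
$$\sum_i\nu_i\|z(r)-z(a)\|_i^2\le64\,(V(r)-V(a)).$$
Integrate over each cell of the grid with spacing $h_p$ and add. Up to any time $T$ reached by the clock, this gives
$$\sum_i\int_0^T\|z(r)-z([r]_p)\|_i^2\,dr\le256Wh_p.$$
Thus at most $256W/3^p$ indices ever leave rank $p$. An index of rank $p$ is queried at most once per cell of that grid. The number of queries is therefore at most
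$$\frac1{h_0}\Big(m+1+\sum_{p\ge0}2^{p+1}\frac{256W}{3^p}\Big)\le\frac{1537W}{h_0},$$
which is the stated bound. In particular, the clock reaches $1$.

By rule 2,
$$E_i\le\frac{\bar\kappa}2\sum_{p\ge0}3^ph_p^2=2\bar\kappa h_0^2\le\frac12.$$
Lemma 2 and $\sigma\ge0$ now give $G_i(x^+)\le-s_i^+$.

It remains to check centrality. For any slack pair $(x',s')$ and any trial pair, optimality and (7) give
$$\sum_i\nu_i\frac{s_i'-\sigma_i}{1+\sigma_i}\le\frac1{32}\sum_i\nu_i(z-\bar x)^\top H_i(x'-z)\le\frac1{128}\sum_i\nu_i\|x'-\bar x\|_i^2\le2W.$$
Hence $\sum_i\nu_is_i'/(1+\sigma_i)\le3W$ at all times. The left side is convex in $\sigma$, so averaging over time gives $\sum_i\nu_is_i'/s_i^+\le12W$. ∎

### 3.2. Bounding the evaluations of each function

Oracle 1 controls the movement of $z$ only in aggregate, so it may evaluate a few functions very often. The second oracle measures movement relative to the current slack. It also raises the weight of any function in whose seminorm the trial pair keeps moving.

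For $\pi=(z,\sigma)$, define the concave functions $u_i(\pi):=\sigma_i-\frac12\|z-\bar x\|_i^2$. The oracle starts from the compact convex set
$$\mathcal C=\{\pi:z\in\mathcal X,\ u_i(\pi)\ge\tfrac12,\ \sigma_i\le32W,\ i=0,\dots,m\}.$$
Every midpoint pair (6) belongs to $\mathcal C$ at all times and has $u_i=(1+s_i')/2$. The trial pair minimizes
$$\Omega_w(\pi):=\sum_iw_i\log\frac{32W}{u_i(\pi)}$$
over $\mathcal C$, where $w$ is the current vector of weights. Set
$$P=30+\lceil2\log_2(m\bar\kappa)\rceil,\qquad B=96P^3,\qquad Q=200P^4.$$
Since $\log(64W)\le P$, each logarithm in $\Omega_w$ lies in $[0,P]$. The accumulated slack
$$b_i(\tau):=1+\int_0^\tau u_i(\pi(r))\,dr$$
likewise satisfies $0\le\log b_i(\tau)\le P$.

Each index $i$ has a deadline $T_i$. After its first query it also has an *anchor* $\alpha_i$, which is the trial pair held just before its latest query. For a fixed anchor,
$$d_i(\pi,\pi'):=\min\left\{1,\ \Big|\log\frac{u_i(\pi')}{u_i(\pi)}\Big|+\frac{\|z'-z\|_i}{\sqrt{u_i(\alpha_i)}}\right\}$$
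is a pseudometric. The variable $\delta_i$ stores the largest distance from the anchor seen since that query.

---

**Oracle 2** Reweighting

1. Set $\tau=0$, $w=\nu$, and $T_i=\delta_i=0$ for all $i$. Compute the trial pair $\pi=(z,\sigma)$.
2. **while** $\tau<1$ **do**
   - **if** some $i$ has $T_i=\tau$ or $\delta_i=1$, take the smallest such $i$ and do the following.
     - Set $w_i\leftarrow w_i(1+\delta_i^2/B)$, then $\alpha_i\leftarrow\pi$ and $\delta_i\leftarrow0$.
     - Set $h=\sqrt{b_i(\tau)/(\kappa_iQ\,u_i(\pi))}$ and $T_i\leftarrow\tau+h$.
     - Query $i$ with horizon $h$ and forecast $z$, and recompute $\pi$.
     - For every $j$ that has an anchor, set $\delta_j\leftarrow\max\{\delta_j,d_j(\alpha_j,\pi)\}$.
   - **else** advance $\tau$ to $\min\{1,T_0,\dots,T_m\}$.
3. **Return** $x^+=x(1)$ and $s^+=b(1)/4$.

---

The *record* of a query of $i$ is the value of $\delta_i$ just before it is reset for the next query of $i$. For the latest query, it is the current value of $\delta_i$. The next lemma bounds the records of every index separately.

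**Lemma 3.** *As long as at most $2^P$ queries have been made, $\sum_iw_i\le2W$, and for each $i$ the squares of the records of its queries sum to at most $Q$.*

*Proof.* Let $\pi$ minimize $\Omega_w$ over $\mathcal C$, let $\pi'\in\mathcal C$, and put $r_i=u_i(\pi')/u_i(\pi)$. We have
$$\langle\nabla u_i(\pi),\pi'-\pi\rangle=u_i(\pi')-u_i(\pi)+\tfrac12\|z'-z\|_i^2,$$
so the optimality condition reads
$$\sum_iw_i\Big(r_i-1+\frac{\|z'-z\|_i^2}{2u_i(\pi)}\Big)\le0.\tag{8}$$
It follows that $\Omega_w(\pi')-\Omega_w(\pi)\ge\sum_iw_iD_i(\pi,\pi')$, where
$$D_i(\pi,\pi'):=r_i-1-\log r_i+\frac{\|z'-z\|_i^2}{2u_i(\pi)}\ge0.$$

Suppose that $N\le2^P$ queries have been made. Let $\pi_k$, $w^k$, and $V_k$ be the trial pair, the weights, and the optimal value after $k$ queries. Put $W_N=\sum_iw_i^N$. The sets shrink, the weights grow, and the logarithms in $\Omega_w$ are nonnegative. Therefore, for $k\le l\le N$,
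$$\sum_iw_i^kD_i(\pi_k,\pi_l)\le V_l-V_k,\qquad V_N-V_0\le PW_N.\tag{9}$$
The elementary bound $r-1-\log r\ge\frac13\min\{1,\log^2r\}$ also gives
$$d_i(\pi,\pi')^2\le12D_i(\pi,\pi')\quad\text{whenever }u_i(\pi)\le3u_i(\alpha_i).\tag{10}$$

Consider an update of $w_i$ that uses a record $\delta>0$, accumulated from the anchor $\pi_a$. The weight being updated equals $w_i^{a+1}\le2w_i^a$, so it increases by at most $2w_i^a\delta^2/B$. Let $c>a$ be the first index with $d_i(\pi_a,\pi_c)=\delta$. For $a\le k<c$ we have $d_i(\pi_a,\pi_k)<1$, and hence $u_i(\pi_k)\le3u_i(\pi_a)$.

Since $c<N\le2^P$, the interval $[a,c]$ splits into at most $2P$ dyadic intervals $[j2^q,(j+1)2^q]$ with $0\le q<P$. The triangle inequality, the Cauchy–Schwarz inequality, and (10) give
$$w_i^a\delta^2\le24P\sum_{[k,l]}w_i^kD_i(\pi_k,\pi_l),$$
where the sum is over these pieces.

For a fixed $i$, the intervals $[a,c]$ of different updates have disjoint interiors. Each dyadic interval is thus used at most once per index. By (9), the sum of $w_i^kD_i(\pi_k,\pi_l)$ over all $i$ and all dyadic intervals of one length in $[0,N]$ is at most $PW_N$. Summing over the $P$ lengths gives
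$$W_N-W\le\frac2B\cdot24P\cdot P\cdot PW_N=\frac{W_N}2.$$
Hence $W_N\le2W$.

Each weight starts at $1$ or more and ends at $2W$ or less. Since $\log(1+y)\ge y/2$ on $[0,1]$, the records used to update $w_i$ satisfy
$$\sum\delta^2\le2B\log(2W)\le192P^4.$$
The record of the latest query adds at most $1$. ∎

**Theorem 3.** *Given a system and a $32$-central pair, Oracle 2 returns a $16$-central pair and evaluates each $G_i$ at most $226\sqrt{\kappa_i}\,P^4$ times.*

*Proof.* We first count queries, at a moment when at most $2^P$ have been made. Fix $i$. By Lemma 3, at most $Q$ of its queries have record $1$. Set these and the latest query aside, and let $R$ be the number that remain.

Each remaining query ran to its deadline, so its span has length $h$. Throughout that span, $u_i\ge u_i(\alpha_i)/3$. The span therefore multiplies $b_i$ by at least
$$1+\frac{h\,u_i(\alpha_i)}{3b_i(\tau)}=1+\frac1{3\kappa_iQh}.$$
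Using $\log(1+1/y)\ge1/(1+y)$ and summing over these $R$ queries, we obtain
$$\sum\frac1{1+3\kappa_iQh}\le P,\qquad\sum h\le1.$$
The Cauchy–Schwarz inequality gives $R^2\le P(R+3\kappa_iQ)$, so $R\le P+\sqrt{3\kappa_iQP}$. Index $i$ has thus been queried at most
$$Q+1+P+\sqrt{3\kappa_iQP}\le226\sqrt{\kappa_i}\,P^4$$
times. The total over all indices is at most
$$452\,m\bar\kappa P^4\le452P^4\,2^{(P-30)/2}<2^P,$$
where the last inequality holds for all $P\ge30$. Consequently the number of queries never reaches $2^P$. The oracle terminates, and both Lemma 3 and the count above hold for the whole run.

Next we verify that the output is a slack pair. The clock advances only while $\delta_i<1$, and it never passes $T_i$. On the span of a query with record $\delta$, we therefore have $\|z-v\|_i^2\le\delta^2u_i(\alpha_i)$ almost everywhere. By the choice of $h$ and Lemma 3,
$$E_i\le\frac{\kappa_i}2\sum h^2\delta^2u_i(\alpha_i)=\frac1{2Q}\sum b_i(\tau)\delta^2\le\frac{b_i(1)}2.$$
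Since $\sigma_i\ge u_i$, Lemma 2 gives $2G_i(x^+)\le-b_i(1)/2$. That is, $G_i(x^+)\le-s_i^+$.

Finally, take any slack pair $(x',s')$ and use its midpoint pair as $\pi'$ in (8). At all times,
$$\sum_i\nu_i\frac{s_i'}{2u_i(\pi)}\le\sum_iw_i\frac{u_i(\pi')}{u_i(\pi)}\le\sum_iw_i\le2W.$$
Average over time, using the convexity of $u\mapsto1/u$. This gives $\sum_i\nu_is_i'/b_i(1)\le4W$, so the output is $16$-central. ∎

## 4. Overall evaluation complexity

Let $N_i$ denote the number of evaluations of $g_i$ in a complete run. We now combine the outer bound of §2 with the oracles of §3.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $0<\epsilon\le1$. With either oracle, Algorithm 1 maintains strictly feasible solutions and returns an $\epsilon$-relative optimal one. With Oracle 1,*
$$\sum_{i=0}^mN_i=O\Big(m\sqrt{\bar\kappa}\,\log\frac2\epsilon\Big).\tag{11}$$
*With Oracle 2,*
$$N_i=O\Big(\sqrt{\kappa_i}\,\log^4(2m\bar\kappa)\,\log\frac{2\bar\kappa}\epsilon\Big)\qquad\text{for every }i=0,\dots,m.\tag{12}$$
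*The implied constants are absolute.*

*Proof.* Feasibility and accuracy follow from Theorem 1. Step 2 evaluates each function once.

[Oracle 1] In the call with $\rho=2^j$, all constants of the system are at most $1+\bar\kappa2^{-j}\le3\bar\kappa2^{-j}$, because $2^j\le2\bar\kappa$. By Theorem 2, step 3 uses
$$O\Big(m\sqrt{\bar\kappa}\sum_{j\ge0}2^{-j/2}\Big)=O(m\sqrt{\bar\kappa})$$
evaluations. Each of the $K$ calls in step 5 uses $O(m\sqrt{\bar\kappa})$ more.

[Oracle 2] In every call, the $i$th constant of the system is at most $\kappa_i$. Theorem 3 gives $N_i\le1+226(J+1+K)\sqrt{\kappa_i}\,P^4$, with $P$ computed from the original $\bar\kappa$. ∎

Regularization extends the result to constraints that are not strongly convex.

**Corollary 1.** *Let $I\subseteq\{1,\dots,m\}$ and $0<\epsilon\le1$. Suppose that Assumptions 1 and 2 hold, except that for $i\in I$ the function $g_i$ is only convex and $S_i$-smooth in $\|\cdot\|_i$, with $S_i$ known. Suppose also that some optimal solution satisfies $\|x^*-e\|_i\le R_i$ for all $i\in I$, with $R_i>0$ known. Then a feasible $\epsilon$-relative optimal solution can be found within either bound of Theorem 4, with*
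$$\kappa_i=1+\frac{S_iR_i^2}{\epsilon\,|g_i(e)|}\qquad(i\in I).$$

*Proof.* For $i\in I$, add $\epsilon|g_i(e)|\,\|x-e\|_i^2/(2R_i^2)$ to $g_i$. After rescaling $H_i$, the new function satisfies (3) with the stated $\kappa_i$. The feasible set can only shrink, and it still contains $(1-\epsilon/2)x^*+(\epsilon/2)e$. The optimal value therefore increases by at most $\frac\epsilon2(f(e)-f^*)$, and Assumption 1 continues to hold. Apply Theorem 4 with accuracy $\epsilon/2$. ∎

We next show that the bounds of Theorem 4 cannot be substantially improved. The argument takes a direct sum of the classical hard quadratics [13, 14]. Related bounds for finite sums appear in [16].

**Proposition 1.** *Fix $\kappa_i>1$ and costs $c_i\ge0$ for $i=0,\dots,m$, and let $0<\epsilon<1/8$. Consider a deterministic method that returns a feasible $\epsilon$-relative optimal solution for every instance, in every dimension, that satisfies Assumptions 1 and 2 with these constants. On some such instance,*
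$$\sum_ic_iN_i\ge\frac14\log\frac1{8\epsilon}\,\sum_ic_i(\sqrt{\kappa_i}-1).$$

*Proof.* We may assume $Z:=\sum_ic_i(\sqrt{\kappa_i}-1)>0$. Choose $N$ so large that $N$ evaluations of any function with $c_i>0$ already give the bound.

For $\kappa>1$, put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and choose $\ell$ with $q^{2(\ell-N)}\le1/2$. For a matrix $U\in\mathbb R^{(\ell+N+1)\times\ell}$ with orthonormal columns, write $v=U^\top y$ and define
$$\psi(y)=\frac{\kappa-1}8\Big[\sum_{k=1}^{\ell-1}(v_k-v_{k+1})^2+(1-q)v_\ell^2\Big]-\frac q{1-q}v_1+\frac12\|y\|_2^2.$$
The eigenvalues of its Hessian lie in $[1,\kappa]$. Using $(\kappa-1)/4=q/(1-q)^2$, one checks that its minimizer is $U(q,q^2,\dots,q^\ell)^\top$. Its minimum is $-\gamma$, where $\gamma=q^2/(2(1-q))$. Let $\phi=\psi/\gamma$. If $j\le N$ and $v_k=0$ for all $k>j$, strong convexity gives
$$\phi(y)+1\ge\frac1{2\gamma}\sum_{k=j+1}^\ell q^{2k}\ge\frac{q^{2j}}4.\tag{13}$$

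Take one such function $\phi_i$ for each $\kappa_i$, on separate blocks of variables $y_i$. Set $\lambda_i=c_i(\sqrt{\kappa_i}-1)/Z$ and consider
$$\min\ \lambda_0\phi_0(y_0)+\sum_{i=1}^m\lambda_i\xi_i\qquad\text{s.t. }\phi_i(y_i)-\xi_i\le0,\quad i=1,\dots,m.$$
Let $e$ have all $y_i=0$ and all $\xi_i=1$, and let $\mathcal X$ be a sufficiently large ball. Then $f^*=-1$ and $1\le f(e)-f^*\le2$. Both assumptions hold, with each $H_i$ a multiple of the projection onto block $y_i$. None of the known data depends on the matrices $U_i$.

Fix $U_i$ arbitrarily when $c_i=0$. Otherwise, at the $k$th evaluation of $g_i$, choose column $k$ of $U_i$ orthogonal to the earlier columns and to the $y_i$-blocks of the first $k$ evaluation points of $g_i$. All later columns will also be orthogonal to these blocks, so the answer depends only on the first $k$ columns. If some $g_i$ with $c_i>0$ is evaluated $N$ times, complete the matrices consistently, and the bound holds.

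Otherwise, when the method stops, choose the remaining columns orthogonal also to the corresponding blocks of its output. Feasibility of the output, (13), and Jensen's inequality give
$$2\epsilon\ge\frac14\sum_i\lambda_iq_i^{2N_i}\ge\frac14\exp\Big(-2\sum_i\lambda_iN_i\log\frac1{q_i}\Big)\ge\frac14\exp\Big(-\frac4Z\sum_ic_iN_i\Big).$$
The last step uses $\log(1/q_i)\le2/(\sqrt{\kappa_i}-1)$. Taking logarithms completes the proof. ∎

**Remark 1.** Suppose that all $\kappa_i\ge2$ and $\epsilon\le1/16$. With unit costs, Proposition 1 shows that (11) is optimal for deterministic methods up to an absolute constant when the $\kappa_i$ are equal. With a single nonzero cost, it shows that (12) is optimal up to a factor polylogarithmic in $m\bar\kappa$ for each $i$. This holds even against methods that may evaluate all the other functions for free. We do not know whether that polylogarithmic factor can be removed.

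## References

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, *Level-set methods for convex optimization*, Math. Program., 174 (2019).

[2] A. Auslender, R. Shefi, and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010).

[3] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995).

[4] Q. Deng, G. Lan, and Z. Lin, *Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization*, arXiv:2412.06319, 2024.

[5] N. Doikov and Y. Nesterov, *Optimization methods for fully composite problems*, arXiv:2103.12632, 2021.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, NeurIPS, 2022.

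[7] J.-L. Goffin and J.-P. Vial, *Convex nondifferentiable optimization: A survey focused on the analytic center cutting plane method*, Optim. Methods Softw., 17 (2002).

[8] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program., 149 (2015).

[9] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, arXiv:1609.04905, 2016.

[10] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Math. Program., 69 (1995).

[11] Q. Lin, S. Nadarajah, and N. Soheili, *A level-set method for convex optimization with a feasible solution path*, SIAM J. Optim., 28 (2018).

[12] Z. Lin and Z. Zhang, *Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization*, arXiv:2609.03251, 2026.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

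[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 40 (1988).

[16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, arXiv:1605.08003, 2016.

[17] Z. Zhang and G. Lan, *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, arXiv:2210.05807, 2022.

[18] A. Zoll and B. Grimmer, *A universally optimal primal-dual method for minimizing heterogeneous compositions*, arXiv:2503.07566, 2025.
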